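\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\IP}{\mathsf{IP}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ext}[1]{\llbracket #1\rrbracket}

\title{Finite Preferential Structures for Comparative Probability:\\
A Proof by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A preorder on states can be used to compare events: one event is at least as
likely as another if the second can be injected into the first, with each
state sent to a state at least as high. Harrison-Trainor, Holliday, and Icard
proved that the logic of this comparison over finite models is the logic
$\IP$ of imprecise probability, and that total preorders suffice for
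completeness. Their proof draws on a cancellation theorem for injections and
on the completeness of $\IP$ for sets of measures, whose models it then
transforms in several stages. We give a short proof of the full theorem that
needs neither result. Soundness follows by counting states in upward closed
sets, and a totally preordered countermodel is built directly from a maximal
consistent set. The tools are elementary forms of Hall's theorem and Farkas'
lemma, each proved here in a paragraph.
\end{abstract}

\section{Introduction}

An agent may judge one event to be at least as likely as another without
attaching a number to either. Writing such a judgment as
$\varphi\succsim\psi$, we can ask what would make it true. Two answers concern
us here:
\begin{itemize}
\item \textbf{Sets of measures}: each probability measure in a given set
assigns at least as much weight to $\varphi$ as to $\psi$
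\citep{RI92,AL14,AH14}.
\item \textbf{Preordered states}: the $\psi$-states can be matched with
distinct $\varphi$-states that are at least as high in a given preorder
\citep{HI13}.
\end{itemize}
The logic of the first interpretation is the system $\IP$ \citep{AH14}. The
main theorem of \citet*{HHI17}, henceforth HHI, says that $\IP$ is also the
logic of the second over finite models, even if the preorder is required to be
total on its field.

For soundness, HHI import a cancellation theorem for injections from a
companion paper \citep*{HHI18}. For completeness, they start from the theorem
of \citet{AH14}, which rests in turn on a representation theorem of
\citet{AL14}. They eliminate nested comparisons, pass to finitely many
measures, replace each measure by a counting model following \citet{vdH96},
join these models into a preferential model, and finally convert that model
into a total one. Later work on the unnested fragment of $\IP$ and
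Dedekind-finite sets \citep{HK22} has a similar shape: injections are
manipulated for soundness, and measure models are transformed for
completeness.

Our proof has one idea for each direction. First, a matching of the required
kind exists just when a counting inequality holds in every upward closed set.
Cancellation is then a matter of adding inequalities. Second, if we treat
comparisons as propositional atoms, Farkas' lemma applied to truth tables
yields the layers of a total preorder directly. The axioms for nested
comparisons force the right truth values within each layer, so we need no
normal form and no intermediate model. We use no earlier completeness or
representation theorem.

Several ingredients are borrowed. Lemmas~\ref{hall} and~\ref{farkas} are
classical, and we prove them only so that the whole argument is on the page.
The link between cancellation axioms and linear duality is due to
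\citet{KPS59} and \citet{Scott64}, and for incomplete relations to
\citet{RI92} and \citet{AL14}. Its use in completeness proofs goes back to
\citet{Seg71} and \citet{Gar75}. Replacing integer weights by copies of states
is van der Hoek's device, and making each layer outweigh all those above it is
the device of HHI's Lemma~5. Our contribution is the shorter route through
these ideas.

\section{Language}

Formulas are built from a nonempty set $\mathsf{Prop}$ of variables using
$\neg$, $\wedge$, and the binary connective $\succsim$, which may be nested
freely. The other Boolean connectives, including $\top$ and $\bot$, are
abbreviations. We call a formula $\varphi\succsim\psi$ a \emph{comparison}.

We also use the abbreviation
$(\varphi_1,\dots,\varphi_n)\equiv(\psi_1,\dots,\psi_n)$ for the disjunction
of all conjunctions
\[
\pm\varphi_1\wedge\dots\wedge\pm\varphi_n\wedge
\pm\psi_1\wedge\dots\wedge\pm\psi_n
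\]
with equally many plus signs in the two halves, where $+\chi$ is $\chi$ and
$-\chi$ is $\neg\chi$. It says that the two lists have the same number of true
entries.

\section{Preferential Semantics}

We use the definitions in the corrected postprint of HHI, where the preorder
need not cover every state.

\begin{definition}
A \emph{preferential model} $\M=\langle W,\succeq,V\rangle$ consists of a set
$W$, a reflexive and transitive relation $\succeq$ on a nonempty set
$W_\succeq\subseteq W$, and a valuation $V\colon\mathsf{Prop}\to\wp(W)$. It is
\emph{finite} if $W$ is finite, and \emph{total} if any two states of
$W_\succeq$ are comparable. A map $f$ is \emph{inflationary} if
$f(x)\succeq x$ throughout its domain.
\end{definition}

\begin{definition}[Inflationary injection semantics]
Set $\M,w\vDash p$ iff $w\in V(p)$, interpret $\neg$ and $\wedge$ classically,
and set
\[
\M,w\vDash\varphi\succsim\psi
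\quad\text{iff}\quad
\text{there is an inflationary injection }\ext{\psi}\to\ext{\varphi},
\]
where $\ext{\chi}=\{v\in W_\succeq\mid\M,v\vDash\chi\}$. A formula is
\emph{valid} in $\M$ if it holds at all $w\in W$.
\end{definition}

\section{The Logical System $\IP$}

\begin{definition}
The rules of $\IP$ are modus ponens and \emph{necessitation}: from $\varphi$,
infer $\varphi\succsim\top$. Its axioms are all instances of propositional
tautologies and of the following schemas:
\begin{itemize}
\item[] \textbf{(A1)} $\varphi\succsim\bot$\qquad
\textbf{(A2)} $\varphi\succsim\varphi$\qquad
\textbf{(A3)} $\neg(\bot\succsim\top)$
\item[] \textbf{(A4$'$)}
$\big(\bigwedge_{i=1}^n(\varphi_i\succsim\psi_i)\wedge(E\succsim\top)\big)
\to(\alpha\succsim\beta)$
\item[] \textbf{(I1)}
$(\varphi\succsim\psi)\to((\varphi\succsim\psi)\succsim\top)$
\item[] \textbf{(I2)}
$\neg(\varphi\succsim\psi)\to(\neg(\varphi\succsim\psi)\succsim\top)$.
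\end{itemize}
In the cancellation schema (A4$'$), we have $n\ge0$, $k\ge1$,
and\footnote{Nothing changes if one requires $n\ge1$, since (A2) lets us add
$\top\succsim\top$ to the premises in our one application of the schema.}
\begin{equation}\label{E}
E\;:=\;(\varphi_1,\dots,\varphi_n,\underbrace{\beta,\dots,\beta}_{k})
\equiv(\psi_1,\dots,\psi_n,\underbrace{\alpha,\dots,\alpha}_{k}).
\end{equation}
\end{definition}

\section{Main Result}

\begin{theorem}[HHI, Theorem 5]\label{main}
Under the inflationary injection semantics, the following are equivalent for
every formula $\varphi$:
\begin{enumerate}
\item $\varphi$ is a theorem of $\IP$;
\item $\varphi$ is valid in all finite preferential models;
\item $\varphi$ is valid in all finite total preferential models.
\end{enumerate}
\end{theorem}

Plainly 2 implies 3. Theorem~\ref{sound} below shows that 1 implies 2, and
Theorem~\ref{complete}, applied to $\neg\varphi$, shows that 3 implies 1.

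\section{Soundness of $\IP$}

A subset $U$ of a preorder is an \emph{upset} if $y\succeq x$ and $x\in U$
imply $y\in U$. The next lemma is the marriage theorem of \citet{Hall35} for
preorders, proved by the usual argument with tight sets. It is also a counting
form of the characterization of stochastic dominance due to \citet{Str65}; see
\citet{Kop22} for the relation between the two theorems.

\begin{lemma}[Hall]\label{hall}
For subsets $A,B$ of a finite preorder, an inflationary injection $B\to A$
exists iff $|A\cap U|\ge|B\cap U|$ for every upset $U$.
\end{lemma}

\begin{proof}
Such an injection maps $B\cap U$ into $A\cap U$, so the condition is
necessary. We prove sufficiency by induction on $|B|$, the case
$B=\varnothing$ being trivial. Put $\delta(X)=|A\cap X|-|B\cap X|$, and call
an upset $U$ \emph{tight} if $\delta(U)=0$. Unions of tight upsets are tight,
because $\delta$ is nonnegative on upsets and
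$\delta(U\cup U')+\delta(U\cap U')=\delta(U)+\delta(U')$. Pick $b\in B$, let
$T$ be the union of the tight upsets that omit $b$, and let
$X=\{x\mid x\succeq b\}\setminus T$. As $T\cup X$ is an upset,
$\delta(X)=\delta(T\cup X)\ge0$. Since $X$ contains $b$, it must therefore
contain some $a\in A$. Delete $a$ from $A$ and $b$ from $B$. This lowers
$\delta(U)$, by one, only when $a\in U$ and $b\notin U$, and no such upset is
tight, since $a\notin T$. So the inductive hypothesis gives an inflationary
injection $B\setminus\{b\}\to A\setminus\{a\}$, which we extend by
$b\mapsto a$.
\end{proof}

\begin{theorem}\label{sound}
Every theorem of $\IP$ is valid in every finite preferential model.
\end{theorem}

\begin{proof}
Tautologies and modus ponens are immediate. The empty map gives (A1), the
identity gives (A2), and $W_\succeq\ne\varnothing$ gives (A3). If $\chi$ holds
at all states, then the identity witnesses $\chi\succsim\top$. This covers
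necessitation, and also (I1) and (I2), because a comparison has the same truth
value at all states.

Suppose the antecedent of (A4$'$) holds. The finite set $W_\succeq$ injects
into its subset $\ext{E}$, so $E$ holds throughout $W_\succeq$. Counting the
true entries of the two lists in \eqref{E} over the states of an upset $U$
gives
\[
k\big(|\ext{\alpha}\cap U|-|\ext{\beta}\cap U|\big)
=\sum_{i=1}^n\big(|\ext{\varphi_i}\cap U|-|\ext{\psi_i}\cap U|\big).
\]
Each summand is nonnegative by Lemma~\ref{hall}. As $k\ge1$ and $U$ was
arbitrary, the same lemma shows that $\alpha\succsim\beta$ holds.
\end{proof}

\section{Completeness of $\IP$}

We need the lemma of \citet{Far02} over the integers. The proof is the
standard induction by elimination; compare \citet{Bar12}.

\begin{lemma}[Farkas]\label{farkas}
Let $S$ be finite and $d_1,\dots,d_n,e\in\mathbb{Z}^S$. Then either
\begin{itemize}
\item[(a)] $ke=\sum_i c_id_i$ for some integers $k\ge1$ and $c_i\ge0$, or
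\item[(b)] some $m\in\mathbb{Z}^S$ has $m\cdot e<0$ and $m\cdot d_i\ge0$ for
all $i$.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=0$, either $e=0$ or we take $m=-e$. For $n>0$,
apply the inductive hypothesis to $d_1,\dots,d_{n-1},e$. We are finished
unless it returns an $m$ as in (b) with $h:=-m\cdot d_n>0$. In that case put
$\pi(x)=hx+(m\cdot x)d_n$, so that $\pi(d_n)=0$, and apply the inductive
hypothesis to $\pi(d_1),\dots,\pi(d_{n-1}),\pi(e)$. If it returns $m'$ as in
(b), then the coefficients of the linear form $x\mapsto m'\cdot\pi(x)$ witness
(b) for the original vectors. If it returns
$k\pi(e)=\sum_{i<n}c_i\pi(d_i)$ as in (a), then
\[
khe=\sum_{i<n}hc_id_i+
\Big(\sum_{i<n}c_i(m\cdot d_i)-k(m\cdot e)\Big)d_n
\]
witnesses (a).
\end{proof}

Fix an $\IP$-consistent formula $\theta$. By (A3), we may assume that
$\neg(\bot\succsim\top)$ is a conjunct of $\theta$. Extend $\{\theta\}$ to a
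maximal consistent set $\Gamma$.

Let $P$ be the finite set of variables and comparisons that occur as
subformulas of $\theta$, at any depth. We regard its members as independent
propositional atoms. Let $S=\{0,1\}^P$ be the set of all truth assignments to
them, and let $s_\Gamma\in S$ make exactly the members of $P\cap\Gamma$ true.
Let $\B$ be the set of Boolean combinations of members of $P$. It includes all
subformulas of $\theta$, among them $\top$ and $\bot$. Each $\varphi\in\B$ has
a truth table $[\varphi]\in\{0,1\}^S$, which we view as an integer vector.

The next lemma supplies one layer of the model. Think of $m(s)$ as a number of
copies of $s$, so that $m\cdot[\varphi]$ counts the copies satisfying
$\varphi$.

\begin{lemma}\label{layer}
For each comparison $\alpha\succsim\beta$ in $P\setminus\Gamma$, there is an
$m\in\mathbb{Z}_{\ge0}^S$ such that:
\begin{itemize}
\item[(i)] $m\cdot[\varphi]\ge m\cdot[\psi]$ whenever $\varphi,\psi\in\B$ and
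$(\varphi\succsim\psi)\in\Gamma$;
\item[(ii)] $m\cdot[\alpha]<m\cdot[\beta]$;
\item[(iii)] each $s$ with $m(s)>0$ agrees with $s_\Gamma$ on all comparisons
in $P$.
\end{itemize}
\end{lemma}

\begin{proof}
The vectors $[\varphi]-[\psi]$ with $\varphi,\psi$ as in (i) lie in
$\{-1,0,1\}^S$, so there are finitely many. Apply Lemma~\ref{farkas} to them
and $e=[\alpha]-[\beta]$. In case (a), listing each vector as often as its
coefficient prescribes, we get
\[
[\varphi_1]+\dots+[\varphi_n]+k[\beta]=[\psi_1]+\dots+[\psi_n]+k[\alpha]
\]
with every $\varphi_i\succsim\psi_i$ in $\Gamma$. This equation says that the
formula $E$ of \eqref{E} is a tautology. Necessitation puts $E\succsim\top$ in
$\Gamma$, and (A4$'$) then puts $\alpha\succsim\beta$ in $\Gamma$, a
contradiction. So case (b) gives $m\in\mathbb{Z}^S$ satisfying (i) and (ii).

For $s\in S$, take $\sigma\in\B$ true under $s$ alone. By (A1) and (i),
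$m(s)=m\cdot[\sigma]\ge m\cdot[\bot]=0$.

For (iii), given a comparison $\chi\in P$, let $\chi'$ be whichever of $\chi$
and $\neg\chi$ belongs to $\Gamma$. By (I1) or (I2), $\chi'\succsim\top$ is in
$\Gamma$, so $m\cdot[\chi']\ge m\cdot[\top]$ by (i). Being nonnegative, $m$
must vanish on every assignment that falsifies $\chi'$.
\end{proof}

It remains to stack the layers.

\begin{theorem}\label{complete}
Every $\IP$-consistent formula holds at some state of a finite total
preferential model.
\end{theorem}

\begin{proof}
With $\theta$ and $\Gamma$ as above, list the comparisons in
$P\setminus\Gamma$ as $\chi_1,\dots,\chi_r$. One of them is
$\bot\succsim\top$, so $r\ge1$. Let $m_1,\dots,m_r$ be the corresponding
vectors from Lemma~\ref{layer}. Form disjoint sets $L_1,\dots,L_r$ of states,
with each state $w$ labeled by an assignment $s_w\in S$, by giving $L_j$
exactly $N_jm_j(s)$ states with label $s$, where
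\[
N_j=1+|L_1|+\dots+|L_{j-1}|.
\]
Let $W_\succeq=L_1\cup\dots\cup L_r$, which is nonempty by (ii). For
$w\in L_i$ and $v\in L_j$, put $w\succeq v$ iff $i\le j$. Obtain $W$ by adding
one state $w_0$ outside $W_\succeq$, labeled $s_\Gamma$. Put
$V(p)=\{w\in W\mid s_w(p)=1\}$ for variables $p\in P$, and
$V(p)=\varnothing$ for the rest. This defines a finite total preferential
model $\M$.

We show by induction on subformulas $\chi$ of $\theta$ that, for all $w\in W$,
\begin{equation}\label{truth}
\M,w\vDash\chi\quad\text{iff}\quad s_w\text{ satisfies }\chi.
\end{equation}
Only the case of a comparison $\chi=(\varphi\succsim\psi)$ needs an argument.
By (iii) and the choice of label for $w_0$, the right side of \eqref{truth} is
equivalent to $\chi\in\Gamma$. By the inductive hypothesis,
\[
\Delta_j:=|\ext{\varphi}\cap L_j|-|\ext{\psi}\cap L_j|
=N_j\,m_j\cdot([\varphi]-[\psi]).
\]
The nonempty upsets are the sets $L_1\cup\dots\cup L_j$. So by
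Lemma~\ref{hall}, the left side of \eqref{truth} holds iff
$\Delta_1+\dots+\Delta_j\ge0$ for all $j$. If $\chi\in\Gamma$, then every
$\Delta_j$ is nonnegative by (i). If $\chi\notin\Gamma$, then $\chi=\chi_j$
for some $j$. Now (ii) and integrality give $\Delta_j\le-N_j$, whence
\[
\Delta_1+\dots+\Delta_j\le|L_1|+\dots+|L_{j-1}|-N_j=-1.
\]
This proves \eqref{truth}. Since $\Gamma$ is maximal consistent and contains
$\theta$, the assignment $s_\Gamma$ satisfies $\theta$. Hence
$\M,w_0\vDash\theta$.
\end{proof}

\section{Discussion}

Measures played no part in the proof, but they are easy to recover. Given a
finite preferential model, take the uniform probability measure
$\mu_U(X)=|X\cap U|/|U|$ on each nonempty upset $U$. (Such measures also occur
in the work of \citet{MD15} on comparisons between single states.) By
Lemma~\ref{hall}, an inflationary injection $B\to A$ exists iff
$\mu_U(A)\ge\mu_U(B)$ for all these $U$. By induction on formulas, the
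preorder and this set of measures therefore make the same formulas true at
each state. Thus the completeness of $\IP$ for sets of measures, which is an
input to HHI's proof, is a consequence of Theorem~\ref{complete}.

HHI remark in a footnote that soundness extends to infinite preorders without
infinite ascending sequences of distinct states. That extension is not part of
Theorem~\ref{main}, and our counting argument does not address it.

\end{document}
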